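# The Least Exponent of the Multiplicative Barrier Function on a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Iri and Imai solves a linear program with $m$ inequalities by minimizing $c(x)^q/\prod_i a^i(x)$ with $q=m+1$. We determine, up to a constant factor, how far the exponent can be lowered on the most favorable feasible region. Let a polytope of dimension $n\ge2$ be given by its $m$ facet inequalities. The least $q>1$ for which the function is convex for all objectives is $\vartheta+1$, where $\vartheta$ is the self-concordance parameter of the logarithmic barrier. We prove that every such polytope has $\vartheta\ge\max\{n,(3-2\sqrt2)m/n\}$, and we construct, for all $m>n$, simple polytopes with $\vartheta\le n+m/n+3$. Thus an exponent of order $\sqrt m$ suffices on some polytopes, and one of smaller order on none. For exponents below the lower bound, an open set of objectives produces interior local minima.

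**Key Words.** Linear programming, Interior method, Barrier function, Self-concordance, Lower bound.

**1. Introduction.** The cost of an interior method is usually estimated through a single number attached to its barrier. In the method of Iri and Imai [6] this number is the exponent $q$ of the function

$$F_q(x)=c(x)^q\Big/\prod_{i=1}^m a^i(x), \tag{1.1}$$

where the $a^i(x)\ge0$ are the constraints and the objective $c$ has minimum zero. They took $q=m+1$, proved that $F_q$ is convex, and applied Newton's method to it. The iteration bound $O(mL)$ for input length $L$ [14] is proportional to this exponent. After their Proposition 3.1 they observed that a number exceeding the count of active constraints would suffice to locate the optimum, the larger value being needed for convexity. For a nondegenerate problem in $n$ variables, this leaves the whole range from $n+1$ to $m+1$ to be examined.

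Imai [5] showed that $q=m$ is enough on a bounded region, and Maréchal [8] derived the convexity from a general rule for generating convex functions. Coulibaly and Crouzeix [2] used smaller exponents to improve the conditioning near the optimum. The simplex shows that $m$ cannot be lowered in the worst case. That does not tell us whether a well-shaped polytope with very many facets might admit an exponent of order $n$.

The same question arises for the parameter $\vartheta$ of the logarithmic barrier. To our knowledge, the best lower bound known to hold for *every* polytope is $\vartheta\ge n$, due to Nesterov and Nemirovskii [11]. It does not grow with the number of facets, and it cannot be improved if arbitrary barriers are admitted [7].

We show that the two questions are equivalent and that the answer to both is $n+m/n$, up to a constant factor. Part I (Sections 2–6) proves the lower bound for every polytope, with $m$ replaced by the number of facets if there are redundant constraints. It also shows that a favorable objective is of limited help: for any objective, either the minimization or the maximization problem has a nonconvex $F_q$ for some $q$ at least of this order. Part II (Sections 7–10) gives the matching examples and some extensions.

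## Part I. Lower Bounds

**2. Problem.** Let $a^1,\dots,a^m$ be nonconstant affine functions and let

$$X=\{x\in\mathbf R^n\mid a^i(x)\ge0\ (i=1,\dots,m)\}.$$

We make two assumptions.

(i) $n\ge2$, $X$ is bounded, and $\operatorname{Int}X$ is nonempty.

(ii) No facet of $X$ is defined by two of the constraints.

Assumption (ii) is used only for the necessity in Proposition 3.2 and for statements deduced from it. We write $N$ for the number of facets, so that $N=m$ if no constraint is redundant, and put

$$D=\max\{n,\,N/n\}\ \ge\sqrt N .$$

An *objective* is a nonconstant affine function $c$ with $\min_Xc=0$. It is determined by its gradient. The logarithmic barrier is $\varphi=-\sum_i\log a^i$, and its minimizer is the *analytic center*.

For $x\in\operatorname{Int}X$ and a direction $\xi$, put

$$\gamma=\frac{\nabla c\cdot\xi}{c(x)},\qquad \alpha^i=\frac{\nabla a^i\cdot\xi}{a^i(x)},\qquad S=\sum_i\alpha^i,\qquad G=\sum_i(\alpha^i)^2 .$$

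We write $S_x(\xi)$ and $G_x(\xi)$ when the arguments matter. The first two derivatives of $\varphi$ along $\xi$ are $-S$ and $G$, and $G>0$ for $\xi\ne0$ by (i). The derivative of $\log F_q$ is $q\gamma-S$. The second derivative of $F_q$, divided by $F_q$, is

$$H=(q\gamma-S)^2-q\gamma^2+G. \tag{2.1}$$

The *barrier parameter* is

$$\vartheta=\sup\{S^2/G\mid x\in\operatorname{Int}X,\ \xi\ne0\}.$$

The $\alpha^i$ take both signs, so the Cauchy–Schwarz inequality gives $\vartheta\le m-1$. Finally, for $x\in\operatorname{Int}X$ and $y\in X$, we put

$$\tau(x,y)=S_x(x-y)=\sum_i\Big(1-\frac{a^i(y)}{a^i(x)}\Big),\qquad \tau^*=\sup_{x,y}\tau(x,y). \tag{2.2}$$

**3. The Exponent and the Barrier Parameter.** The number $\vartheta$ governs the convexity of $F_q$, and $\tau^*$ governs its local minima. We first recall a standard relation between them [10], [11].

PROPOSITION 3.1. *$n\le\tau^*\le\vartheta$.*

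PROOF. If $y$ is a vertex and $x\to y$, then $\tau(x,y)$ tends to the number of constraints active at $y$, which is at least $n$.

For the second inequality, let $\psi(t)$ be the derivative of $\varphi(x+t(y-x))$ for $0\le t<1$. Then $\psi(0)=\tau(x,y)$ and $\psi'\ge\psi^2/\vartheta$. If $\psi(0)>0$, the function $1/\psi$ stays positive and decreases at rate at least $1/\vartheta$. Hence $\psi(0)\le\vartheta$. □

The sufficiency in the next proposition is the completion of squares of [6], with $\vartheta$ in place of $m$.

PROPOSITION 3.2. *Let $q>1$. The function $F_q$ is convex in $\operatorname{Int}X$ for every objective if and only if $q\ge\vartheta+1$.*

PROOF. Sufficiency follows from

$$H=q(q-1)\Big(\gamma-\frac S{q-1}\Big)^2+G-\frac{S^2}{q-1}. \tag{3.1}$$

Suppose that $1<q<\vartheta+1$. Since $\vartheta\ge2$, there are $x$ and $\xi$ with $S>0$ and $S^2/G>\max\{1,q-1\}$. By (ii), after a small change of $\xi$, the ray from $x$ in the direction $-\xi$ leaves $X$ at a point $z$ where exactly one constraint vanishes. Write $x=z+t_1\xi$, and regard $\alpha^i$, $S$, $G$ and $R=S^2/G$ as functions of $t\in(0,t_1]$, evaluated at $z+t\xi$. From $d\alpha^i/dt=-(\alpha^i)^2$ we get

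$$\frac{dS}{dt}=-G,\qquad \frac{dR}{dt}=\frac{2S}{G^2}\Big(S\sum_i(\alpha^i)^3-G^2\Big).$$

In particular $S>0$ throughout. Also $R\to1$ as $t\to0$.

Choose $R_0$ with $\max\{1,q-1\}<R_0<\min\{q,R(t_1)\}$, and consider the first point at which $R=R_0$. There $dR/dt\ge0$, and so

$$G\max_i\alpha^i\ \ge\ \sum_i(\alpha^i)^3\ \ge\ G^2/S .$$

After multiplying $\xi$ by $S/G$, we have $S=G=R_0$ and $\max_i\alpha^i\ge1$ at this point.

Now let the gradient of the objective run over the unit sphere, which is connected. The number $\gamma$ varies continuously, and it is zero when the gradient is orthogonal to $\xi$. If $\alpha^i\ge1$, then $\gamma\ge1$ for the objective proportional to $a^i-\min_Xa^i$. Thus $\gamma=1$ for some objective, and for it (2.1) gives

$$H=(q-R_0)(q-R_0-1)<0 .\qquad\square$$

PROPOSITION 3.3. *If $0<q<\tau^*$, then $F_q$ has a local minimum in $\operatorname{Int}X$ for a nonempty open set of objectives.*

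PROOF. Take $x$ with $\max_y\tau(x,y)>q$, and let $c$ be the objective with gradient $-\nabla\varphi(x)$. Then $c(x)-c(y)=\tau(x,y)$, so $c(x)>q$. By convexity, $x$ minimizes $\varphi$, and hence $F_q$, on the section $\{z\mid c(z)=c(x)\}$.

On the set $\{z\in\operatorname{Int}X\mid c(z)\ge c(x)\}$ the function $F_q$ tends to infinity at the boundary of $X$, so it attains its minimum there. A direction that increases $c$ has $S>0$ at $x$, and the derivative of $\log F_q$ along it is $(q/c(x)-1)S<0$. The minimum is therefore not on the section, and it is a local minimum in $\operatorname{Int}X$.

The admissible points $x$ form an open set, and $\nabla\varphi$ is an open map because its Jacobian is positive definite. □

**4. A Facet Which Cannot Be Approached Alone.** The lower bounds rest on one fact: from any interior point, some facet cannot be approached without relative changes of the slacks whose squares, truncated at 1, sum to order $N/n$.

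The proof uses the radial isotropic position of Barthe [1] and Forster [3], together with the familiar passage to a subspace rich in the given vectors (see, e.g., [4]). We include the argument for completeness. Related estimates, with an additional logarithmic factor, occur as bounds on total sensitivity in the theory of sampling [9].

PROPOSITION 4.1. *For any nonzero vectors $v_1,\dots,v_N\in\mathbf R^n$ there is an index $j$ such that*

$$\sum_{i=1}^N\min\{(v_i\cdot z)^2,1\}\ \ge\ \frac Nn\,\min\{(v_j\cdot z)^2,1\}\qquad\text{for all }z\in\mathbf R^n. \tag{4.1}$$

PROOF. For a subspace $U$, let $N(U)$ be the number of indices $i$ with $v_i\in U$. Among the nonzero subspaces maximizing $N(U)/\dim U$, choose one, $V$, of least dimension $k$. Put $\delta=N(V)/k$. Then $\delta\ge N/n$, and $N(U)<\delta\dim U$ for every nonzero proper subspace $U$ of $V$.

We claim that

$$\Phi(T)=\sum_{v_i\in V}\log|Tv_i|$$

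attains its minimum over the linear maps $T:V\to V$ of determinant 1. Consider a sequence of such maps whose norms tend to infinity. Their singular values $s_1\ge\dots\ge s_k$ satisfy $s_1/s_k\to\infty$. On a subsequence, the right singular vectors converge to an orthonormal basis $e_1,\dots,e_k$. Let $U_l$ be the span of $e_{l+1},\dots,e_k$.

If $v_i\in U_{l-1}\setminus U_l$, then eventually $|Tv_i|$ is at least a fixed positive multiple of $s_l$. Using $\sum_l\log s_l=0$ and summing by parts, we obtain

$$\begin{aligned}\Phi(T)&\ge\sum_{l=1}^k\,[N(U_{l-1})-N(U_l)-\delta]\log s_l-O(1)\\&=\sum_{l=1}^{k-1}[(k-l)\delta-N(U_l)]\log\frac{s_l}{s_{l+1}}-O(1).\end{aligned}$$

The last brackets are positive, so $\Phi(T)\to\infty$ on the subsequence. Thus the sublevel sets of $\Phi$ are compact, which proves the claim.

Let $T$ be a minimizer and put $u_i=Tv_i/|Tv_i|$ for $v_i\in V$. Differentiating $\Phi(e^{tA}T)$ at $t=0$ gives $\sum u_i\cdot Au_i=0$ for every symmetric $A$ of trace zero. Hence $\sum u_iu_i^{\mathrm T}$ is a multiple of the identity on $V$, and comparison of traces shows that the multiple is $\delta$.

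Choose $v_j\in V$ with $|Tv_j|$ least. Given $z$, define $w\in V$ by $v\cdot z=Tv\cdot w$ for all $v\in V$, and put $s=\min\{|v_j\cdot z|,1\}$. We may assume $s>0$. For every $v_i\in V$ we have $|Tv_i|\,|w|\ge|Tv_j|\,|w|\ge s$, and therefore

$$|v_i\cdot z|\ \ge\ s\,\frac{|u_i\cdot w|}{|w|}.$$

The right-hand side is at most 1, and its squares sum to $s^2\delta$. □

PROPOSITION 4.2. *Let $p\in\operatorname{Int}X$, and put $f^i(y)=1-a^i(y)/a^i(p)$. There is a point $y\in X$ with*

$$\sum_{i=1}^m\min\{f^i(y)^2,1\}\ \ge\ D. \tag{4.2}$$

PROOF. At any vertex the sum is at least $n$. The $f^i$ are nonzero linear functions of $y-p$. Apply Proposition 4.1 to $N$ of them, one for each facet, and take $y$ on the facet selected there. Then $f^j(y)=1$, so the sum is at least $N/n$. □

**5. The Bound for Every Polytope.** We now place $p$ at the analytic center, where the first-order changes of the slacks cancel.

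PROPOSITION 5.1. *For every polytope $X$ satisfying* (i),

$$\vartheta\ \ge\ \tau^*\ \ge\ \max\Big\{n,\ (3-2\sqrt2)\frac Nn\Big\}\ \ge\ (\sqrt2-1)\sqrt N. \tag{5.1}$$

PROOF. Let $p$ be the analytic center, take $y$ as in (4.2), and write $f^i=f^i(y)\le1$. Since $\nabla\varphi(p)=0$, we have $\sum_if^i=0$. For $x=p+t(y-p)$ with $0<t<1$, it follows that

$$\tau(x,y)=(1-t)\sum_i\frac{f^i}{1-tf^i}=t(1-t)\sum_i\frac{(f^i)^2}{1-tf^i}. \tag{5.2}$$

For $f\le1$ we have

$$\frac{f^2}{1-tf}\ \ge\ \frac{f^2}{1+t|f|}\ \ge\ \frac{\min\{f^2,1\}}{1+t}.$$

Hence $\tau^*\ge Dt(1-t)/(1+t)$. At $t=\sqrt2-1$ the coefficient of $D$ is $3-2\sqrt2=(\sqrt2-1)^2$. Proposition 3.1 now gives the first two inequalities of (5.1). The last holds because the larger of two numbers is at least their geometric mean. □

By Propositions 3.2 and 3.3, an exponent $q>1$ below this bound loses convexity and also creates false minima. For example, let $X$ be *any* simple polytope given by $m\ge6n(n+1)$ facet inequalities, and let $q=n+1$. The open set in Proposition 3.3 contains objectives with a unique optimum. For these, $q$ exceeds the number of active constraints, and $F_q\to0$ along every interior segment ending at the optimum. Nevertheless $F_q$ has a local minimum in the interior.

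With a slightly smaller exponent, descent from the analytic center itself is trapped.

PROPOSITION 5.2. *Let $p$ be the analytic center. There is an objective $c$ such that, for $0<q\le N/(8n)$, every continuous path in $\operatorname{Int}X$ which starts at $p$ and on which $F_q\le F_q(p)$ stays in the region $c>c(p)/2$.*

PROOF. Take $c=a^j$, with $j$ as in the proof of Proposition 4.2. Let $x\in\operatorname{Int}X$ satisfy $c(x)=c(p)/2$. Applying (4.1) to $z=2(x-p)$ gives $\sum_i\min\{4f^i(x)^2,1\}\ge N/n$.

Put $\omega(f)=-f-\log(1-f)$. The quotient $\omega(f)/f^2=\int_0^1 s(1-sf)^{-1}ds$ increases with $f$, and $\omega$ increases with $|f|$ on each side of 0. Thus $\omega(f)\ge\omega(-\frac12)\min\{4f^2,1\}$, where $\omega(-\frac12)>0.094$. Since $\sum_if^i(x)=0$,

$$\log\frac{F_q(x)}{F_q(p)}=\sum_i\omega(f^i(x))-q\log2\ \ge\ \Big(0.094-\frac{\log2}8\Big)\frac Nn>0 .$$

The path therefore cannot meet the section $c=c(p)/2$. □

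The same facet gives an iteration bound for short-step methods. Call a step from $x$ to $x+\xi$ *short* if $G_x(\xi)\le\frac14$. The idea of counting such steps by a distance, which gives the part of the next bound involving $n$ alone, is due to Nesterov and Todd [12].

PROPOSITION 5.3. *For every starting point $p\in\operatorname{Int}X$ there is an objective whose value cannot be halved in fewer than $\sqrt D/3\ge N^{1/4}/3$ short steps.*

PROOF. Let $\lambda(x)$ be the vector with components $\log(a^i(x)/a^i(p))$. Since $|\log(1+\alpha)|\le2|\alpha|$ for $|\alpha|\le\frac12$, a short step moves $\lambda$ by Euclidean distance at most 1.

Suppose that $c(x)\le c(p)/2$. If $c=a^j$, with $j$ selected for the point $p$, then (4.1) and $|\log(1-f)|\ge(\log2)\min\{|f|,1\}$ give $|\lambda(x)|\ge\frac12(\log2)\sqrt{N/n}$. If $c$ is the sum of $a^i/a^i(p)$ over $n$ constraints active at a vertex, the inequality of arithmetic and geometric means gives $|\lambda(x)|\ge(\log2)\sqrt n$. One of these two objectives has the required property. □

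**6. A Prescribed Objective.** So far the objective has been chosen against the method. We now let it be given. By [6, Section 6.3], $F_q$ is convex for all exponents from $m+1$ upward. We measure how far this range extends by

$$q(c)=\inf\{q_0>0\mid F_q\text{ is convex in }\operatorname{Int}X\text{ for all }q\ge q_0\}.$$

Let $\bar c=\max_Xc-c$ be the objective of the corresponding maximization problem. We have not tried to optimize the constant below.

PROPOSITION 6.1. *For every objective $c$,*

$$\max\{q(c),\,q(\bar c)\}\ \ge\ 10^{-5}D .$$

*In particular, if the system of constraints is centrally symmetric, then $q(c)\ge10^{-5}D$ for every $c$.*

PROOF. Let $Q>\max\{q(c),q(\bar c)\}$, and scale $c$ so that its maximum is 1. Choose a minimizer $\hat x$ and a maximizer $\check x$, and put $p=(\hat x+\check x)/2$ and $e=(\check x-\hat x)/2$. The point $p$ may lie on the boundary. We show that the slacks change little along $e$, and then add a multiple of $e$ to a direction along which they change much.

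*Step 1.* We claim that

$$\tau(x,\hat x)\le Q,\qquad \tau(x,\check x)\le Q,\qquad \tau(x,p)\le Q\qquad(x\in\operatorname{Int}X). \tag{6.1}$$

If $k$ constraints are active at $\hat x$, then $F_q(\hat x+s(x-\hat x))$ is asymptotic to a positive multiple of $s^{q-k}$ as $s\to0$. For $q=k+\frac12$ it is not convex, so $Q>k$. For $q=Q$ it is therefore positive, convex, and tends to 0, and hence it is increasing. Its logarithmic derivative at $s=1$ is $Q-\tau(x,\hat x)$, which proves the first inequality. The second follows in the same way from $\bar c$, and the third is their mean.

*Step 2.* For the indices with $a^i(p)>0$, put $h^i=\nabla a^i\cdot e/a^i(p)\in[-1,1]$. Each of the other constraints vanishes at both $\hat x$ and $\check x$, and contributes $+1$ to the sums in (6.1). Let $x\to p-e/2$ in the first inequality of (6.1), and $x\to p+e/2$ in the second. We obtain

$$\sum\frac{h^i}{2-h^i}\le Q,\qquad -\sum\frac{h^i}{2+h^i}\le Q .$$

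Adding these gives

$$\sum(h^i)^2\le4Q. \tag{6.2}$$

*Step 3.* There is a point $y\in\operatorname{Int}X$ such that

$$\Gamma\equiv\sum_i(r^i)^2\ge\frac D{10},\qquad\text{where}\quad r^i=\frac{a^i(p)-a^i(y)}{a^i(p)+a^i(y)} .$$

Indeed, if $p$ is interior, then $r^i=f^i/(2-f^i)$ and $|r^i|\ge\frac13\min\{|f^i|,1\}$. Proposition 4.2 gives a sum of at least $D/9$, and $y$ can be moved into the interior with arbitrarily small loss.

If $p$ is on the boundary, apply this to a nearby interior point $p'$ and then replace $p'$ by $p$. The terms with $a^i(p)=0$ rise to their largest possible value, 1. The change in the other terms tends to zero as $p'\to p$, uniformly in $y$.

*Step 4.* Put $x=(p+y)/2$ and $\zeta=p-x$. At $x$ the direction $\zeta$ has $\alpha^i=r^i$, so $G_x(\zeta)=\Gamma$. By (6.1),

$$-\sum_i\frac{r^i}{2+r^i}=\tau(x+\zeta/2,\,p)\le Q .$$

Since $r=2r/(2+r)+r^2/(2+r)$ and $|r^i|\le1$, it follows that $S_x(\zeta)\ge\Gamma/3-2Q$. Moreover $a^i(x)\ge a^i(p)/2$, so (6.2) gives $G_x(e)\le16Q$.

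Interchanging $c$ and $\bar c$ reverses $e$, so we may assume $S_x(e)\ge0$. Put $\xi=\zeta+be$ with $b=26c(x)-1$. As $\frac14\le c(x)\le\frac34$, we have $0<b\le18.5$. For the direction $\xi$ at $x$,

$$\gamma=12,\qquad S\ge\Gamma/3-2Q,\qquad \sqrt G\le\sqrt\Gamma+74\sqrt Q .$$

Suppose that $\Gamma\ge10^4Q$. Then $S>0.33\,\Gamma$ and $G<3.03\,\Gamma$. The exponent $q=S/12$ exceeds $Q$, and yet (2.1) gives $H=G-12S<0$ for it. This contradicts the choice of $Q$. Hence $Q>10^{-4}\Gamma\ge10^{-5}D$. □

## Part II. Examples

**7. Truncated Cubes.** The bound (5.1) is attained, up to a constant factor, by cutting a cube many times near a set of well-spread corners. We use the following form of the Cauchy–Schwarz inequality. If the constraints are divided into groups, and the partial sums of group $l$ satisfy $S_l^2\le\vartheta_lG_l$ throughout $\operatorname{Int}X$, then

$$\vartheta\le\sum_l\vartheta_l. \tag{7.1}$$

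PROPOSITION 7.1. *For all $m>n\ge2$ there is a simple $n$-dimensional polytope with exactly $m$ facets whose facet inequalities satisfy*

$$\vartheta\ \le\ n+\frac mn+3 .$$

PROOF. If $m\le2n$, take a product of $m-n$ simplices of total dimension $n$. The parameter of a simplex is at most its dimension (Section 2), so $\vartheta\le n$ by (7.1).

Let $m>2n$ and $k=\lfloor(m-2n)/2\rfloor$. Take a Hadamard matrix whose order $h$ is a power of 2 with $n\le h<2n$, and keep $n$ of its columns. Let $\sigma_1,\dots,\sigma_k\in\{-1,1\}^n$ run cyclically through its rows. The columns are orthogonal, so for $x\in[-1,1]^n$,

$$2\sum_{j=1}^k\Big(\frac{\sigma_j\cdot x}n\Big)^2\le\frac{2h\lceil k/h\rceil\,|x|^2}{n^2}\le\frac{2(k+h-1)}n<\frac mn+2. \tag{7.2}$$

Choose $\rho\in(1,\sqrt n)$ close to $\sqrt n$. Then choose unit vectors $u_j$ close to $\sigma_j/\sqrt n$, such that the $\pm u_j$ are all distinct and the points $\pm\rho u_j$ are interior to the cube. By (7.2) and compactness, this can be done so that

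$$2\sum_{j=1}^k(u_j\cdot x/\rho)^2\le\frac mn+2\qquad(x\in[-1,1]^n). \tag{7.3}$$

Define $X$ by

$$1\pm x^\kappa\ge0\quad(\kappa=1,\dots,n),\qquad 1\pm u_j\cdot x/\rho\ge0\quad(j=1,\dots,k). \tag{7.4}$$

If $m$ is odd, add one constraint $1-u_0\cdot x/\rho\ge0$, with a further unit vector $u_0$ close to $u_1$.

Every constraint defines a facet. For a cut, its point of contact with the sphere of radius $\rho$ satisfies all the other constraints strictly. For a side of the cube the same holds at its center, since $\rho>1$. If the $u_j$ are chosen successively, with $u_0$ last, so that no new hyperplane contains an existing vertex, then $X$ is simple.

Each pair $1\pm x^\kappa$ is a group with $\vartheta_l=1$, and so is the extra constraint. Take the $2k$ paired cuts as one more group. Their sum is constant, so $\sum\alpha^ia^i(x)=0$ over this group, and

$$\Big(\sum\alpha^i\Big)^2=\Big(\sum\alpha^i(1-a^i(x))\Big)^2\le\sum(1-a^i(x))^2\,\sum(\alpha^i)^2 .$$

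By (7.3) we may take $\vartheta_l=m/n+2$ for it. Now apply (7.1). □

For $m=n^2$, the exponent $2\sqrt m+4$ thus gives convexity for every objective. A lower exponent also lowers the iteration bound. The following is the usual potential-reduction argument (cf. [6, Section 5] and [11]), written with $\vartheta$ in place of $m$.

PROPOSITION 7.2. *Let $q\ge2\vartheta+1$ and $0<\varepsilon<1$. Newton's method for $F_q$ with exact line search, started at the analytic center $p$, reaches $c\le\varepsilon c(p)$ within $\lceil50q\log(1/\varepsilon)\rceil$ iterations. On the polytopes of Proposition 7.1 with $m=n^2$, the choice $q=4n+7$ gives $O(\sqrt m\log(1/\varepsilon))$ iterations.*

PROOF. By (3.1), $H\ge G/2$. Let $x$ be an iterate and $\hat x$ an optimum. For the direction $x-\hat x$ we have $\gamma=1$ and $\alpha^i\le1$, and $d\equiv q-S\ge2$ by Proposition 3.1. The same proposition, applied at the midpoint of $x$ and $\hat x$, gives $\sum_i\alpha^i/(2-\alpha^i)\le\vartheta$. Hence

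$$\frac G{2+\sqrt G}\le\sum_i\frac{(\alpha^i)^2}{2-\alpha^i}\le2\vartheta-S\le d .$$

Thus $\sqrt G\le d+2\le2d$, and $H\le5d^2$ for this direction.

The Newton direction $\xi$, scaled so that $H=1$, minimizes $q\gamma-S$ subject to $H=1$. It therefore has $q\gamma-S\le-1/\sqrt5$ and $G\le2$. We use $\log(1+u)\le u$ for the objective, and $-\log(1+u)\le-u+u^2$ (valid for $|u|\le\frac12$) for the constraints. The step $\xi/9$ then changes $\log F_q$ by at most $-1/(9\sqrt5)+2/81<-1/50$.

The exact line search does at least as well, or else ends at an optimum. Since $\prod_ia^i$ is largest at $p$, after $\nu$ iterations we have $c^q\le e^{-\nu/50}c(p)^q$. □

**8. Capped Orthants.** The next example shows that Proposition 6.1 would be false for $q(c)$ alone.

PROPOSITION 8.1. *For all $m>n\ge2$ there are an $n$-dimensional polytope, given by its $m$ facet inequalities, and an objective $c$ with $q(c)\le n+2$.*

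PROOF. Let $c=u\cdot x$ with $u=(1,\dots,1)/\sqrt n$. Define $X$ by $x\ge0$ and $u_j\cdot x\le1$ for $j=1,\dots,m-n$, where the $u_j$ are distinct unit vectors close to $u$. All these constraints define facets.

Let $S_0$ and $G_0$ be the sums belonging to $x\ge0$, and put

$$\gamma_j=\frac{u_j\cdot\xi}{u_j\cdot x},\qquad w_j=\frac{u_j\cdot x}{1-u_j\cdot x}.$$

Then

$$H=\Big(q\gamma+\sum_jw_j\gamma_j-S_0\Big)^2-q\gamma^2+G_0+\sum_jw_j^2\gamma_j^2 .$$

Both $\gamma$ and $\gamma_j$ are convex combinations of the numbers $\xi^\kappa/x^\kappa$, and the ratios of their weights tend uniformly to 1 as $u_j\to u$. So $|\gamma|\le\sqrt{G_0}$, and we may arrange $|\gamma_j-\gamma|\le\varepsilon\sqrt{G_0}$ with $\varepsilon$ as small as we please.

By Proposition 3.2 it suffices to treat $n+2\le q\le m+1$. If $w_j^2\ge2q$ for some $j$, then $q\gamma^2\le2q\gamma_j^2+2q\varepsilon^2G_0$ gives $H\ge0$ for small $\varepsilon$.

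Otherwise all $w_j$ are at most $\sqrt{2m+2}$. Put $q'=q+\sum_jw_j$, and replace each $\gamma_j$ by $\gamma$ in the first square. With implied constants depending only on $m$, (3.1) and $S_0^2\le nG_0$ give

$$H\ge(q'\gamma-S_0)^2-q'\gamma^2+G_0-O(\varepsilon)G_0\ge\Big(\frac1{n+1}-O(\varepsilon)\Big)G_0 .$$

This is nonnegative for small $\varepsilon$. □

**9. Some Remarks**

*9.1. The Constant.* Suppose that the constraints come in pairs $1\pm v\cdot x\ge0$. Combining the two terms of each pair in (5.2) at $t=\frac12$ improves the bound to $\tau^*\ge N/(4n)$.

For such systems the constant $\frac14$ is best possible. With $f=v\cdot x$ and $g=v\cdot y$, a pair contributes to $\tau(x,y)$ the amount

$$\frac{2f(g-f)}{1-f^2}\ \le\ 1-\sqrt{1-g^2}\ \le\ \frac{g^2+g^4}2 ,$$

where the first inequality comes from maximizing over $f$. In (7.4), let the $\sigma_j$ run equally often through all $2^n$ sign vectors. For $y$ in the cube, the means of $(\sigma_j\cdot y/n)^2$ and $(\sigma_j\cdot y/n)^4$ are at most $1/n$ and $3/n^2$. With cuts close enough to the corners, we obtain

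$$\tau^*\le n+\frac m{4n}\Big(1+\frac3n\Big).$$

For general polytopes, the best coefficient of $N/n$ in the bound on $\tau^*$ thus lies between $3-2\sqrt2=0.171\ldots$ and $\frac14$.

*9.2. Nonlinear Constraints.* Murota observed that the convexity of (1.1) persists for concave constraint functions [6, Section 6.3]. The bound $\vartheta\ge(3-2\sqrt2)N/n$ also persists, provided that the barrier terms are self-concordant.

Let $\varphi=\sum_i\varphi_i$, where each $\varphi_i$ is a standard self-concordant function on an open convex set $K_i$ and tends to infinity at its boundary. Suppose that $\bigcap_iK_i$ is nonempty and bounded, with closure $X$, and let $N$ now count the $K_i$ whose boundary meets $X$. Define $\vartheta$ as before from the first two derivatives of $\varphi$. This covers concave quadratic constraints, blocks of linear matrix inequalities, and linear constraints with weights at least 1.

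Put the origin at the minimizer of $\varphi$, let $B_i$ be the Hessian of $\varphi_i$ there, and write $\|z\|_i^2=z\cdot B_iz$. We use two standard facts [10, Section 4.1]: $\|z\|_i<1$ implies $z\in K_i$, and

$$(\nabla\varphi_i(z)-\nabla\varphi_i(0))\cdot z\ \ge\ \frac{\|z\|_i^2}{1+\|z\|_i}\qquad(z\in K_i).$$

For each of the $N$ indices, choose $y_i\in X$ on the boundary of $K_i$, and put $v_i=B_iy_i/\|y_i\|_i$. Then $v_i\cdot y_i\ge1$ and $|v_i\cdot z|\le\|z\|_i$ for all $z$. With $j$ from Proposition 4.1 and $y=y_j$, we get $\sum_i\min\{\|y\|_i^2,1\}\ge N/n$. The second half of the proof of Proposition 3.1 now gives

$$\vartheta\ \ge\ (1-t)\,\nabla\varphi(ty)\cdot y\ \ge\ \frac{t(1-t)}{1+t}\,\frac Nn ,$$

and we take $t=\sqrt2-1$.

*9.3. Auxiliary Variables.* The bound $(\sqrt2-1)\sqrt N$ does not involve the dimension, so it applies to extended formulations. Rothvoss [13] proved that every polytope projecting onto the perfect matching polytope of the complete graph on an even number $k$ of vertices has $2^{\Omega(k)}$ facets. Hence the logarithmic barrier of every bounded extended formulation of that polytope has parameter $2^{\Omega(k)}$.

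**10. Conclusions.** For polytopes of dimension $n\ge2$ given by their $m$ facet inequalities, we have shown the following.

(i) Over all such polytopes, the infimum of the exponents $q>1$ that make $F_q$ convex for every objective lies between $1+\max\{n,(3-2\sqrt2)m/n\}$ and $n+m/n+4$.

(ii) The logarithmic barrier can have a parameter of the optimal order $n$ when $m=O(n^2)$, and only then.

The exact constant in (i) remains open. Our only lower bound on the number of iterations is Proposition 5.3, which concerns short steps; we claim none for the long steps produced by an exact line search.
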